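# Sharp parameter conditions for a normalized inertial viscosity method for split common fixed point problems of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial viscosity method of Xiao and Wang for consistent split common fixed point problems in Hilbert spaces, with demicontractive mappings that satisfy the demiclosedness principle. We prove strong convergence under four conditions that involve only the parameters. No on-line rule for the inertial term is needed, the step lengths need not be square summable, and the inertial coefficients may tend to one. Two of the conditions are always necessary for convergence on the whole problem class. The other two are necessary when the inertial coefficients are bounded away from one, and also under a regularity assumption that covers power and Nesterov-type schedules. We also determine exactly which inertial sequences in $[0,1]$ can be completed to a method that converges on the whole class.

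**Keywords.** Demicontractive mappings; Inertial effects; Normalized step size; Split common fixed point problem; Viscosity method.

## 1. Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces, and let $U$ and $V$ be self-mappings of $\mathscr H_1$ and $\mathscr H_2$. The split common fixed point problem (SCFP) of Censor and Segal [4] asks for a point of

$$\Omega=\{x\in Fix(U):Ax\in Fix(V)\}.\tag{1.1}$$

Censor and Segal treated directed operators, and Moudafi [9] treated demicontractive ones. Their step sizes depend on $\|A\|$. Wang and Xu [17] avoided this dependence, for nonexpansive mappings, by moving a prescribed distance $\rho_n$ against the vector $x-Ux+A^*(I-V)Ax$. A viscosity version for demicontractive mappings was given in [18]. This normalized step does not require the demicontractivity constants either.

Inertial extrapolation goes back to Polyak [12] and Nesterov [10], and it was combined with viscosity approximation for the SCFP in [16]. Xiao and Wang [19] added it to the normalized method:

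$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=w_n-Uw_n+A^*(I-V)Aw_n,\\ x_{n+1}&=\beta_nf(w_n)+(1-\beta_n)\big(w_n-\rho_ny_n/\|y_n\|\big).\end{aligned}\tag{1.2}$$

Their Theorem 3.2 gives strong convergence when $f$ is a contraction with constant less than $1/\sqrt2$ and

$$\sup_n\theta_n<1,\quad \frac{\theta_n}{\beta_n}\|x_n-x_{n-1}\|\to0,\quad \sum_n\beta_n=\infty,\quad\frac{\beta_n}{\rho_n}\to0,\quad\sum_n\rho_n^2<\infty.\tag{1.3}$$

The second requirement is known as the on-line rule. It makes the inertial term negligible compared with the viscosity term.

Strong convergence without such a rule has been obtained for other methods, for split feasibility problems in [11] and for monotone inclusions in [8]. See also [13] for inertia combined with Tikhonov regularization. For quasi-nonexpansive mappings, Cortild and Peypouquet [5] prove weak convergence of inertial Krasnoselskii–Mann iterations under a compatibility inequality between inertia and relaxation. Sulaver [15] finds sharp exponents for a non-inertial split viscosity method with vanishing, possibly irregular steps. Those steps are not normalized, and they obey a bound involving $\|A\|$ and a demicontractivity constant. We know of no earlier result that determines the admissible parameters of (1.2).

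For $\theta_n\in[0,1]$, put

$$T_n=1+\sum_{j>n}\theta_{n+1}\cdots\theta_j,\qquad S_n=\sum_{k=1}^n\theta_{k+1}\cdots\theta_n\,\rho_k,\tag{1.4}$$

where empty products equal one. Assume that $\Omega\neq\emptyset$, that $U,V$ are demicontractive, and that $I-U,I-V$ are demiclosed at zero. We prove that (1.2) converges strongly, for every contraction $f$, if

$$T_n<\infty,\qquad\sum_nT_n\beta_n=\infty,\qquad T_n^2\rho_nS_n\ll T_n\beta_n\ll T_n\rho_n.\tag{1.5}$$

Here $\ll$ is an averaged form of the little-$o$ relation (Definition 2.2).

The first two conditions are always necessary for convergence on the whole class. All of (1.5) is necessary if $\sup_n\theta_n<1$, if $T_n^2\rho_n$ has a limit in $[0,\infty]$, or if $T_nS_n\to0$. In particular, in the range $\sup_n\theta_n<1$ considered in [19], the exact condition is

$$\sum_n\beta_n=\infty,\qquad\rho_n^2\ll\beta_n\ll\rho_n,\tag{1.6}$$

whatever the inertial coefficients are.

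Several of our tools come from earlier work. The sequence $T_n$ and the assumption that it is finite are those of Attouch and Cabot [1, 2]. The auxiliary sequence $z_n$ below is standard for momentum methods; see, e.g., [14]. Conditions of the type $\rho_n^2=o(\beta_n)$ are familiar from iterative regularization [3], and conditions on sums over blocks of indices from stochastic approximation [6]. Our last-exit arguments are in the spirit of Maingé [7], and planar rotations are established test problems for inertial methods [5].

## 2. Preliminaries

Let $\mathscr H$ be a real Hilbert space. The metric projection onto a nonempty closed convex set $C\subset\mathscr H$ satisfies $\langle x-P_Cx,p-P_Cx\rangle\le0$ for all $p\in C$.

**Definition 2.1.** A mapping $U:\mathscr H\to\mathscr H$ with $Fix(U)\ne\emptyset$ is *$\gamma$-demicontractive*, where $\gamma\in[0,1)$, if

$$\langle x-Ux,x-p\rangle\ge\tfrac{1-\gamma}2\|x-Ux\|^2\qquad(x\in\mathscr H,\ p\in Fix(U)).\tag{2.1}$$

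It is *directed* if (2.1) holds with $1$ in place of $\frac{1-\gamma}2$. We say that $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

The set $Fix(U)$ consists exactly of the points $p$ that satisfy the inequality in (2.1) for all $x$. Hence it is closed and convex.

**Definition 2.2.** A *window* is a finite set of consecutive positive integers. For nonnegative sequences, we write $p_n\ll q_n$ if for every $\varepsilon>0$ there is $N$ such that

$$\sum_{k\in I}p_k\le\varepsilon\Big(1+\sum_{k\in I}q_k\Big)\quad\text{for every window }I\subset[N,\infty).$$

This relation is transitive and additive in its left side. It is unaffected by multiplying either sequence by factors lying between two positive constants. It holds if $p_n=o(q_n)$ or if $\sum p_n<\infty$. It fails if $q_n=O(p_n)$ and $\sum q_n=\infty$.

Throughout, $\theta_n\in[0,1]$, $\rho_n>0$ and $\beta_n\in(0,1)$. By (1.4), $T_n=1+\theta_{n+1}T_{n+1}$, with $0\cdot\infty=0$. So either every $T_n$ is finite, or $T_n=\infty$ for all large $n$. In the first case we put

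$$\lambda_n=\frac1{T_n},\qquad a_n=T_n\rho_n,\qquad b_n=T_n\beta_n,\qquad\pi_{k,n}=\prod_{j=k}^{n-1}(1-\lambda_j)=\frac{\theta_{k+1}\cdots\theta_nT_n}{T_k}.$$

The last numerator is a tail of the series defining $T_k$, so $\pi_{k,n}\to0$ as $n\to\infty$. We also put

$$L_n=\sum_{k=1}^n\pi_{k,n}a_k=T_nS_n,\qquad B_n=\sum_{k=1}^n\pi_{k,n}b_k.$$

Then $L_{n+1}=(1-\lambda_n)L_n+a_{n+1}$ and $B_{n+1}=(1-\lambda_n)B_n+b_{n+1}$. Summing the second recursion gives

$$\sum_{k=m}^n\lambda_kB_k\le B_m+\sum_{k=m+1}^{n+1}b_k.\tag{2.2}$$

**Lemma 2.3.** *Suppose that every $T_n$ is finite.*

*(i) If $a_nL_n\ll a_n$, or if $T_n^2\rho_n\to0$, then $L_n\to0$.*

*(ii) If $L_n\to0$ and $b_n\ll a_n$, then $B_n\to0$ and $a_nB_n\ll b_n$.*

*Proof.* (i) Let $a_nL_n\ll a_n$ and $\eta>0$. Definition 2.2 with $\varepsilon=\eta^2/(1+\eta)$ shows that $\sum_Ia_k\le\eta$ for every late window $I$ on which $L_k>\eta$. If $L_k>\eta$ for all large $k$, then $\sum a_k<\infty$, and dominated convergence gives $L_n\to0$, which is absurd. Thus $L_k\le\eta$ infinitely often. Since $L_k\le L_{k-1}+a_k$, it follows that $\limsup L_n\le2\eta$.

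For the second case, note that $\pi_{k,n}\lambda_k\le\pi_{k+1,n}-\pi_{k,n}$ for $k<n$. Hence $\sum_{k\le n}\pi_{k,n}\lambda_k\le2$, and $L_n=\sum_{k\le n}\pi_{k,n}\lambda_k(T_k^2\rho_k)\to0$.

(ii) Given $\varepsilon$, take $N$ as in Definition 2.2. For $0<t<1$, the set $\{k\in[N,n]:\pi_{k,n}>t\}$ is a window. Integrating its defining inequality over $t$ gives $\sum_{k=N}^n\pi_{k,n}b_k\le\varepsilon(1+L_n)$. Therefore $B_n\to0$.

The two recursions imply

$$a_kB_k\le L_kB_k-(1-\lambda_{k-1})^2L_{k-1}B_{k-1}.$$

Summing and using (2.2), we get

$$\sum_{k=m}^na_kB_k\le L_nB_n+2\Big(\sup_{k\ge m-1}L_k\Big)\Big(B_{m-1}+\sum_{k=m}^nb_k\Big).$$

This proves $a_nB_n\ll b_n$. □

**Lemma 2.4.** *Suppose that every $T_n$ is finite. For any sequence $\{x_n\}_{n\ge0}$ in $\mathscr H$, let $w_n=x_n+\theta_n(x_n-x_{n-1})$ and*

$$\Delta_n=T_n(x_{n+1}-w_n),\quad d_n=T_n(w_n-x_n),\quad u_n=d_n+\Delta_n,\quad z_n=x_n+d_n,$$

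$$\ell_n=\|d_n\|+\|\Delta_n\|,\qquad\Gamma_n=\|z_n\|^2-\|d_n\|^2.$$

*(i) We have $d_{n+1}=(1-\lambda_n)u_n$ and*

$$z_{n+1}=z_n+\Delta_n,\quad w_n=(1-\lambda_n)x_n+\lambda_nz_n,\quad x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_{n+1}.$$

*In particular, the mutual distances of $x_n,w_n,z_n,z_{n+1}$ are at most $\ell_n$.*

*(ii) If $\|d_1\|\le Ka_1$ and $\|\Delta_k\|\le K(a_k+b_k)$ for $k\le n$, then $\ell_n\le2K(L_n+B_n)$.*

*(iii) For every $p\in\mathscr H$,*

$$\|z_{n+1}-p\|^2-\|z_n-p\|^2\le2\langle\Delta_n,w_n-p\rangle+2\|\Delta_n\|\ell_n.$$

*(iv) $\Gamma_{n+1}-\Gamma_n\ge2\langle\Delta_n,w_n\rangle+\frac12\lambda_n\|u_n\|^2$.*

*Proof.* Part (i) follows from $u_n=T_n(x_{n+1}-x_n)$ and $\theta_{n+1}T_{n+1}=T_n-1$. It gives

$$d_n=\pi_{m,n}d_m+\sum_{k=m}^{n-1}\pi_{k,n}\Delta_k\qquad(m\le n),\tag{2.3}$$

which implies (ii). The left side of (iii) equals $\langle\Delta_n,z_n+z_{n+1}-2p\rangle$, so (iii) follows from (i).

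Finally, $z_n-w_n=(1-\lambda_n)d_n$ and $2\langle\Delta_n,d_n\rangle=\|u_n\|^2-\|d_n\|^2-\|\Delta_n\|^2$. Hence

$$\Gamma_{n+1}-\Gamma_n=2\langle\Delta_n,w_n\rangle+\lambda_n\big[(1-\lambda_n)\|u_n\|^2+\|d_n\|^2+\|\Delta_n\|^2\big].$$

Since $\|d_n\|^2+\|\Delta_n\|^2\ge\frac12\|u_n\|^2$, this proves (iv). □

**Lemma 2.5** ([20]). *Let $h_n\ge0$, $\delta_n\in(0,1)$ and $\sum\delta_n=\infty$. If $h_{n+1}\le(1-\delta_n)h_n+o(\delta_n)$, then $h_n\to0$.*

## 3. Main Results

We consider problems with the following properties.

$(A_1)$ $\mathscr H_1,\mathscr H_2$ are real Hilbert spaces, and $f:\mathscr H_1\to\mathscr H_1$ is a contraction with constant $\alpha\in[0,1)$.

$(A_2)$ $U$ and $V$ are demicontractive, and $I-U$ and $I-V$ are demiclosed at zero.

$(A_3)$ $A:\mathscr H_1\to\mathscr H_2$ is bounded and linear.

$(A_4)$ $\Omega\ne\emptyset$.

Since $\Omega$ is closed and convex, $P_\Omega\circ f$ has a unique fixed point $x^*$.

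**Algorithm 3.1.** *Choose $x_0,x_1\in\mathscr H_1$. For $n\ge1$:*

*Step 1. Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=w_n-Uw_n+A^*(I-V)Aw_n$.*

*Step 2. Put $g_n=y_n/\|y_n\|$ if $y_n\ne0$, and $g_n=0$ otherwise.*

*Step 3. Put $x_{n+1}=\beta_nf(w_n)+(1-\beta_n)(w_n-\rho_ng_n)$.*

The algorithm of [19] differs only in that it stops when $y_n=0$. In that case $w_n$ belongs to $\Omega$ but need not equal $x^*$, so we continue.

We call the parameters $\{\theta_n,\rho_n,\beta_n\}$ *universal* if $x_n\to x^*$ strongly for every problem satisfying $(A_1)$–$(A_4)$ and all initial points.

**Theorem 3.2.** *Let $\theta_n\in[0,1]$, $\rho_n>0$ and $\beta_n\in(0,1)$. Consider the conditions*

$(D_1)$ *$T_n<\infty$ for every $n$;*

$(D_2)$ *$\sum_nT_n\beta_n=\infty$;*

$(D_3)$ *$T_n\beta_n\ll T_n\rho_n$;*

$(D_4)$ *$T_n^2\rho_nS_n\ll T_n\beta_n$.*

*(a) If $(D_1)$–$(D_4)$ hold, then the parameters are universal.*

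*(b) If the parameters are universal, then $(D_1)$ and $(D_2)$ hold, and $\liminf T_n^2\rho_n=0$.*

*(c) Suppose that*

$(R)$ *$\sup_n\theta_n<1$, or $T_n^2\rho_n$ has a limit in $[0,\infty]$, or $T_nS_n\to0$.*

*Then the parameters are universal if and only if $(D_1)$–$(D_4)$ hold.*

*Proof of (a).* We have $a_nL_n\ll b_n\ll a_n$. By Lemma 2.3,

$$L_n\to0,\qquad B_n\to0,\qquad E_n:=(a_n+b_n)(L_n+B_n)\ll b_n.\tag{3.1}$$

In particular $\beta_n\le B_n\to0$.

Put $R_n=(\|w_n-Uw_n\|^2+\|(I-V)Aw_n\|^2)^{1/2}$, and let $\gamma$ be the larger of the two demicontractivity constants. By (2.1),

$$\langle y_n,w_n-x^*\rangle\ge\tfrac{1-\gamma}2R_n^2,\qquad\text{while}\qquad\|y_n\|\le(1+\|A\|^2)^{1/2}R_n.$$

So there is $c>0$ with $(1-\beta_n)\langle g_n,w_n-x^*\rangle\ge cR_n$ for all $n$. This includes the case $y_n=0$, which forces $R_n=0$.

In the notation of Lemma 2.4, $\Delta_n=b_n(f(w_n)-w_n)-(1-\beta_n)a_ng_n$. Set

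$$v=f(x^*)-x^*,\qquad h_n=\|z_n-x^*\|^2,\qquad M_n=\max\{1,\|x_1-x^*\|,\sqrt{h_1},\dots,\sqrt{h_n}\}.$$

For $k\le n$, Lemma 2.4(i) gives $\|w_k-x^*\|\le M_n$, and hence $\|\Delta_k\|\le(2+\|v\|)M_n(a_k+b_k)$. By Lemma 2.4(ii) and (iii), there is a constant $K$ such that, for all $n$, $\ell_n\le KM_n(L_n+B_n)$ and

$$h_{n+1}-h_n\le2b_n\big[\langle v,w_n-x^*\rangle-(1-\alpha)\|w_n-x^*\|^2\big]-2ca_nR_n+KM_n^2E_n.\tag{3.2}$$

*Step 1: boundedness.* Let $\varepsilon=(1-\alpha)/(16K)$. By (3.1), we can choose $N$ such that $K(L_k+B_k)\le\frac14$ for $k\ge N$, and $\sum_IE_k\le\varepsilon(1+\sum_Ib_k)$ for all windows $I\subset[N,\infty)$.

If $\{z_n\}$ is unbounded, there is $n>N$ with

$$M:=\sqrt{h_n}=M_n\ge\max\{2\sqrt{h_N},\ 32\|v\|/(1-\alpha)\}.$$

Let $m$ be the last index in $[N,n)$ with $\sqrt{h_m}\le M/2$. For $m\le k<n$ we have $\|z_{k+1}-x^*\|>M/2$ and $\ell_k\le M/4$, so $M/4\le\|w_k-x^*\|\le M$. The bracket in (3.2) is then at most $-(1-\alpha)M^2/32$. Summation gives

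$$\tfrac34M^2\le-\tfrac{1-\alpha}{16}M^2\sum_{k=m}^{n-1}b_k+K\varepsilon M^2\Big(1+\sum_{k=m}^{n-1}b_k\Big)\le\tfrac1{16}M^2,$$

a contradiction. Thus $\{M_n\}$ is bounded and $\ell_n\to0$.

*Step 2: the indices at which $\phi_n:=\langle v,z_n-x^*\rangle$ is large.* Fix $\eta>0$. There is $\kappa>0$ such that

$$R_n\ge\kappa\quad\text{for all large }n\text{ with }\phi_n>\eta.\tag{3.3}$$

Otherwise, along a subsequence, $\phi_n>\eta$, $R_n\to0$ and $w_n\rightharpoonup w$. Then $Aw_n\rightharpoonup Aw$, and demiclosedness gives $w\in\Omega$. Also $\langle v,w-x^*\rangle\ge\eta$, which contradicts $x^*=P_\Omega f(x^*)$.

We next show that

$$b_n\mathbf 1_{\{\phi_n>2\eta\}}\ll a_n\mathbf 1_{\{\phi_n>\eta\}}.\tag{3.4}$$

Choose $K_1>0$ with $|\phi_{n+1}-\phi_n|\le K_1(a_n+b_n)$ for all $n$. Let $0<\varepsilon\le\min\{1,\eta/(2K_1)\}$, and let $I$ be a window so late that $\sum_Jb_k\le\varepsilon(1+\sum_Ja_k)$ for all its subwindows $J$.

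Consider the maximal subwindows of $I$ on which $\phi_k>\eta$, and keep those that contain an index with $\phi_k>2\eta$. If such a subwindow $J$ does not end at $\max I$, it is followed by an index with $\phi_k\le\eta$. Hence $\sum_J(a_k+b_k)\ge\eta/K_1$. This implies $\sum_Ja_k\ge\eta/(4K_1)$, and so $\sum_Jb_k\le\varepsilon(1+4K_1/\eta)\sum_Ja_k$. At most one subwindow ends at $\max I$. Therefore

$$\sum_Ib_k\mathbf 1_{\{\phi_k>2\eta\}}\le\varepsilon+\varepsilon(1+4K_1/\eta)\sum_Ia_k\mathbf 1_{\{\phi_k>\eta\}},$$

which proves (3.4).

*Step 3: convergence.* Since $\ell_k\to0$, the bracket in (3.2) equals $\phi_k-(1-\alpha)h_{k+1}+o(1)$. By (3.3), for some constant $K_2$ and all large $k$,

$$h_{k+1}-h_k\le b_k\big(5\eta-2(1-\alpha)h_{k+1}\big)+K_2b_k\mathbf 1_{\{\phi_k>2\eta\}}-2c\kappa a_k\mathbf 1_{\{\phi_k>\eta\}}+K_2E_k.$$

Using (3.1) and (3.4), we obtain, for all large $m$ and all $n\ge m$,

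$$h_{n+1}-h_m\le\eta+\sum_{k=m}^nb_k\big(6\eta-2(1-\alpha)h_{k+1}\big).\tag{3.5}$$

Put $\bar h=4\eta/(1-\alpha)$. A summand in (3.5) is at most $-2\eta b_k$ when $h_{k+1}>\bar h$. By $(D_2)$, it follows that $h_m\le\bar h$ infinitely often. If $n$ is large and $h_{n+1}>\bar h$, apply (3.5) with the last $m\le n$ for which $h_m\le\bar h$. This gives $h_{n+1}\le\bar h+\eta$. Since $\eta$ was arbitrary, $z_n\to x^*$, and hence $x_n\to x^*$. □

For the converse, we show that sequences driven by suitably prescribed directions can be embedded in runs of the algorithm. Let $X$ be a Euclidean space, let $C\subset X$ be nonempty, closed and convex, and let $f$ be a contraction of $X$. Suppose that $\{g_n\}\subset X$ is bounded and

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nf(w_n)+(1-\beta_n)(w_n-\rho_ng_n).\tag{3.6}$$

Define the *margins* $\mu_n=\inf_{p\in C}\langle g_n,w_n-p\rangle$. We call $\{x_n\}$ an *admissible orbit* if all margins are nonnegative, and if $w\in C$ whenever $w_n\to w$ and $\mu_n\to0$ along a subsequence.

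**Lemma 3.3.** *If the parameters are universal, then every admissible orbit converges to the fixed point of $P_C\circ f$.*

*Proof.* After rescaling the orbit, $C$ and $f$, we may assume that $\|g_n\|\le\frac12$.

We construct a second sequence in $\mathbb R^2$, starting from $x_0'=x_1'\ne0$, by

$$w_n'=x_n'+\theta_n(x_n'-x_{n-1}'),\qquad x_{n+1}'=(1-\beta_n)(w_n'-\rho_ng_n').$$

We require $\|g_n'\|^2=1-\|g_n\|^2$ and $\langle g_n',w_n'\rangle\ge\frac12\|w_n'\|$. These conditions allow a nondegenerate arc of vectors $g_n'$, and $w_{n+1}'$ depends injectively on $g_n'$. We can therefore make all the $w_n'$ nonzero and pairwise distinct.

In $X\times\mathbb R^2$, put $\hat C=C\times\{0\}$, $\hat w_n=(w_n,w_n')$ and $\hat g_n=(g_n,g_n')$. Then $\|\hat g_n\|=1$ and

$$\hat\mu_n:=\inf_{p\in\hat C}\langle\hat g_n,\hat w_n-p\rangle\ge\mu_n+\tfrac12\|w_n'\|>0.$$

Define $U\hat w_n=\hat w_n-\hat\mu_n\hat g_n$, and let $U=P_{\hat C}$ at all other points. Then $Fix(U)=\hat C$ and $U$ is directed.

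To check demiclosedness, let $\xi_j\to\xi$ and $\xi_j-U\xi_j\to0$. If infinitely many $\xi_j$ lie outside $\{\hat w_n\}$, then $\xi\in\hat C$. Otherwise $\xi_j=\hat w_{n_j}$ for large $j$, with $\hat\mu_{n_j}\to0$. Then $n_j\to\infty$, $\mu_{n_j}\to0$ and $w_{n_j}'\to0$, so $\xi\in\hat C$ by admissibility.

With this $U$, with $A=V=I$, and with the contraction $(x,x')\mapsto(f(x),0)$, Algorithm 3.1 generates $(x_n,x_n')$. Universality gives the assertion. □

*Proof of Theorem 3.2(b).* Assume that the parameters are universal.

*Step 1: $\beta_n\to0$ and $\rho_n\to0$.* Take $X=\mathbb R$, $C=\{0\}$ and a constant $f\equiv c$. Let $g_n=1$ if $w_n\ge0$, and $g_n=-1$ otherwise. Then $\mu_n=|w_n|$, so the orbit is admissible. Hence $x_n\to0$, $w_n\to0$, and

$$\beta_n(c-w_n)-(1-\beta_n)\rho_ng_n\to0.$$

The choice $c=0$ gives $(1-\beta_n)\rho_n\to0$. The choice $c=1$ then gives $\beta_n\to0$, and so $\rho_n\to0$.

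Since $\inf_n(1-\beta_n)>0$, absorbing the factor $1-\beta_n$ into $g_n$ does not affect admissibility. From now on we write orbits in the form

$$x_{n+1}=w_n+\beta_n(f(w_n)-w_n)-\rho_ng_n.\tag{3.7}$$

*Step 2: $\liminf T_n^2\rho_n=0$.* This also proves $(D_1)$. Suppose that $T_n^2\rho_n\ge c>0$ for all large $n$, the value $\infty$ being allowed. Then $T_n\to\infty$, so $\theta_n>0$ for large $n$. Let $K=25/c$, and choose $N$ such that $\theta_n>0$ and $\beta_n+K\rho_n\le\frac1{30}$ for $n\ge N$.

Take $X=\mathbb C$, $C=\{0\}$, $f(w)=iw/2$ and $\zeta=-1+i/2$. Start from $x_0=x_1=0$, and use

$$g_n=0\ \ (n<N),\qquad g_N=-1,\qquad g_n=\frac{-K\zeta w_n}{\max\{1,|w_n|\}}\ \ (n>N).$$

The margins are $K\min\{|w_n|^2,|w_n|\}$. The orbit is thus admissible, and $x_n\to0$. For $n>N$,

$$e_n:=x_{n+1}-w_n=\sigma_n\zeta w_n,\qquad\sigma_n=\beta_n+\frac{K\rho_n}{\max\{1,|w_n|\}}\le\frac1{30}.$$

In particular $|x_{n+1}|\le|w_n|$.

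The real bilinear form $Q(x,y)=\operatorname{Re}((1-4i)\bar xy)$ satisfies $Q(x,x)=Q(x,\zeta x)=|x|^2$ and $|Q(x,y)|\le5|x||y|$. Put $v_n=x_{n+1}-x_n$ and $P_n=Q(x_{n+1},v_n)$. For $n>N$, the identity $v_n=\theta_nv_{n-1}+e_n$ gives

$$\begin{aligned}P_n&=\theta_nP_{n-1}+|v_n|^2-Q(v_n,e_n)+\sigma_n|w_n|^2+|e_n|^2\\&\ge\theta_nP_{n-1}+\tfrac12\big(|v_n|^2+\sigma_n|x_{n+1}|^2\big).\end{aligned}\tag{3.8}$$

Here we used $Q(v_n,e_n)\le\frac12|v_n|^2+\frac{25}2|e_n|^2$ and $|e_n|^2=\frac54\sigma_n^2|w_n|^2$. Since $P_N=\rho_N^2$, we have $P_n>0$ for all $n\ge N$.

Let $\varepsilon_m=\sup_{k>m}|x_k|^2$. For $n>m\ge N$, (3.8) gives $\theta_nP_{n-1}\le P_n-P_n^2/(50\varepsilon_m)$, and therefore

$$\frac1{P_{n-1}}\ge\theta_n\Big(\frac1{P_n}+\frac1{50\varepsilon_m}\Big).$$

Iterating, we get $1/P_m\ge(T_m-1)/(50\varepsilon_m)$. Thus $T_m<\infty$ and $(T_m-1)P_m\to0$.

On the other hand, for large $n$ we have $|w_n|\le1$, so $\sigma_n\ge25/T_n^2$. The last term of (3.8) is then at least $\sqrt{\sigma_n}\,|v_n||x_{n+1}|\ge P_n/T_n$. Multiplying by $T_n$, we find

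$$(T_n-1)P_n\ge\theta_nT_nP_{n-1}=(T_{n-1}-1)P_{n-1}>0.$$

This contradicts $(T_m-1)P_m\to0$.

*Step 3: $(D_2)$.* Suppose that $\sum_{n>N}b_n\le\frac12$ for some $N$. Take $X=\mathbb R$, $C=[0,\infty)$, $f=0$ and $x_0=x_1=0$. Use $g_N=-1$ and $g_n=0$ for $n\ne N$. Then $z_{N+1}=a_N$, and $z_{n+1}=z_n-b_nw_n$ for $n>N$. By induction and Lemma 2.4(i),

$$x_n,w_n\in[0,a_N],\qquad a_N\Big(1-\sum_{N<k<n}b_k\Big)\le z_n\le a_N\qquad(n>N).$$

All margins vanish and all $w_n$ lie in $C$, so the orbit is admissible. But $x_n\ge(1-\pi_{N,n})a_N/2$, so $x_n\not\to0$. This contradicts Lemma 3.3. □

*Proof of Theorem 3.2(c).* Assume $(R)$ and universality. In the first two cases of $(R)$, part (b) and the relation $\rho_n\to0$ give $T_n^2\rho_n\to0$. Thus $L_n\to0$ in all three cases, by Lemma 2.3(i). It remains to prove $(D_3)$ and $(D_4)$. For an orbit (3.7), we have

$$\Delta_n=b_n(f(w_n)-w_n)-a_ng_n.$$

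*Step 1: $(D_3)$.* Fix $K>0$. Take $X=\mathbb R$, $C=\{0\}$, $f\equiv2K$, and $g_n=\pm1$ as before. Then $x_n\to0$ and $w_n\to0$. Hence $\Delta_n\ge Kb_n-a_n$ for all $n\ge N$, for some $N$. By (2.3), $d_n\ge\pi_{N,n}d_N-L_n$, so $\liminf z_n\ge0$.

Given $m\ge N$, let $n\ge m$ be the least index with $\pi:=\pi_{m,n+1}\le\frac12$. Then $\pi_{k,n}>\frac12$ for $m\le k\le n$, so $\sum_{k=m}^na_k\le2L_n$. Hence $z_k\ge z_m-2L_n$ for $m<k\le n+1$. Lemma 2.4(i) gives $x_{n+1}\ge\pi x_m+(1-\pi)(z_m-2L_n)$, and so

$$z_m\le2L_n+2|x_{n+1}|+|x_m|.$$

Thus $z_m\to0$. Summing $\Delta_k\ge Kb_k-a_k$ over a late window $I$ now gives $K\sum_Ib_k\le1+\sum_Ia_k$. As $K$ was arbitrary, $(D_3)$ holds. By Lemma 2.3(ii), $b_n\le B_n\to0$.

*Step 2: a family of orbits.* Suppose that $(D_4)$ fails. Then, for some $\varepsilon_0\in(0,1)$, there are arbitrarily late windows with $\sum a_kL_k>\varepsilon_0(1+\sum b_k)$. Since $b_k\to0$, such a window can be cut into at most $1+60\sum b_k$ windows, on each of which the sum of the $b_k$ is at most $\frac1{30}$. Hence there are arbitrarily late windows $I$ with

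$$\sum_Ib_k\le\frac1{30},\qquad\sum_Ia_kL_k\ge c_0:=\frac{\varepsilon_0}{60}.\tag{3.9}$$

On these windows we will rotate one coordinate in a small annulus. The inward corrections needed to keep it there will displace another coordinate by a fixed amount.

Take $X=\mathbb R\times\mathbb C\times\mathbb R$ and

$$C=(-\infty,0]\times\{0\}\times[-1,\infty),\qquad f(s,\xi,t)=(1,s/2,0).$$

The fixed point of $P_C\circ f$ is $0$. Let $\varepsilon=10^{-5}c_0$. For $0<\delta\le\varepsilon$ and $\chi\in\{0,1\}$, define

$$G_{\delta,\chi}(s,\xi,t)=\Big(\mathbf 1_{\{s>2\delta\}},\ (J-i\chi)\nu,\ -\mathbf 1_{\{t<-1\}}-\tfrac\delta2J\,\mathbf 1_{\{|t|\le1\}}\Big).$$

Here $J=\mathbf 1_{\{|\xi|>2\delta\}}$ and $\nu=\xi/|\xi|$, with $\nu=0$ if $\xi=0$. The margin of $G_{\delta,\chi}(w)$ at $w=(s,\xi,t)$ is at least

$$s\mathbf 1_{\{s>2\delta\}}+\tfrac12J|\xi|+\max\{-1-t,0\}\ \ge\ \max\{0,\tfrac12\operatorname{dist}(w,C)-2\delta\}.$$

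So every orbit with $g_n=G_{\delta_n,\chi_n}(w_n)$ and $\delta_n\to0$ is admissible.

**Claim.** *Let $0<\delta\le\varepsilon$. Any finite initial segment generated in this way with all $\delta_n\ge\delta$ can be continued, with $\delta_n=\delta$ and suitable $\chi_n$, to a new iterate of norm at least $\varepsilon$.*

Applying the Claim successively with $\delta=\varepsilon,\varepsilon/2,\varepsilon/3,\dots$ produces an admissible orbit that does not tend to $0$. This contradicts Lemma 3.3, so it suffices to prove the Claim.

*Step 3: preparation.* Suppose that the Claim fails for some segment and some $\delta$. Then all new iterates of all continuations have norm less than $\varepsilon$. Consequently $\|w_k\|\le3\varepsilon$ from a fixed index on, and $\|\Delta_k\|\le K(a_k+b_k)$ for all $k$, with $K$ independent of the continuation. By Lemma 2.4(ii), $\ell_k\to0$ uniformly over the continuations.

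The first coordinate does not depend on $\{\chi_k\}$. It is an admissible orbit for the set $(-\infty,2\delta]$ and the constant mapping $1$. By Lemma 3.3, $c_k:=w_k^s/2\to\delta$. Here and below, superscripts $s$ and $t$ mark the first and third coordinates.

For the rest of the proof, $x_k,w_k,z_k,d_k,u_k,\Delta_k$ and $\Gamma_k$ without superscripts refer to the complex coordinate. Thus

$$\Delta_k=b_k(c_k-w_k)+a_k(i\chi_k-J_k)\nu_k.\tag{3.10}$$

First consider the continuation with $\chi_k=0$, and put $h_k=|z_k-\delta|^2$. We have $|\Delta_k|\le O(b_k)+a_kJ_k$, and $\langle\nu_k,w_k-\delta\rangle\ge\delta$ when $J_k=1$. Lemma 2.4(iii) gives

$$h_{k+1}\le(1-2b_k)h_k+o(b_k)-2a_kJ_k(\delta-\ell_k).$$

By $(D_2)$ and Lemma 2.5, $z_k\to\delta$.

Now take a window $I=[m,n]$ satisfying (3.9), and use the continuation with $\chi_k=1$ exactly on $I$. From here on, $o(1)$ refers to $m\to\infty$, uniformly in $n$ and in $k\in I$, and all inequalities are asserted for large $m$. By the previous paragraph, $z_m=\delta+o(1)$.

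*Step 4: an upper bound for $\sum_I\lambda_k|u_k|^2$.* If $|z_k|\ge5\delta/2$, then $J_k=1$, and (3.10) gives $\langle\Delta_k,w_k\rangle\le-\delta^2(a_k+b_k)$. Lemma 2.4(iii) then yields $|z_{k+1}|\le|z_k|$. Since $\Delta_k=o(1)$, it follows that

$$|x_k|,\ |w_k|,\ |z_{k+1}|\le3\delta\qquad(k\in I).$$

Using (3.10) again, we have

$$\langle\Delta_k,w_k\rangle\ge\begin{cases}-7\delta^2b_k,&J_k=0,\\-13\delta^2b_k-3\delta a_k,&J_k=1.\end{cases}\tag{3.11}$$

Both $\Gamma_k$ and $\Gamma_{k+1}$ equal $|w_k|^2+o(1)$. In particular $\Gamma_m=\delta^2+o(1)$, and $\Gamma_{k+1}\ge4\delta^2-o(1)$ whenever $J_k=1$. By Lemma 2.4(iv), (3.9) and (3.11), the steps with $J_k=0$ lower $\Gamma$ by at most $\frac{14}{30}\delta^2$ in total. Thus $\Gamma_k\ge\delta^2/2$, and

$$|w_k|\ge\delta/2\qquad(k\in I).\tag{3.12}$$

The third coordinate satisfies

$$\frac\delta2\sum_Ia_kJ_k=z_{n+1}^t-z_m^t+\sum_Ib_kw_k^t\le2\varepsilon+\frac\varepsilon{10}+o(1)\le3\varepsilon.$$

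Summing Lemma 2.4(iv) over $I$ and using (3.11), we conclude that

$$\sum_I\lambda_k|u_k|^2\le2\Big(9\delta^2+\tfrac{26}{30}\delta^2+6\delta\sum_Ia_kJ_k\Big)\le20\delta^2+72\varepsilon\le73\varepsilon.\tag{3.13}$$

*Step 5: a lower bound.* Consider the angular momentum $\Lambda_k=\langle u_k,ix_k\rangle$. Since $x_k=x_{k-1}+\lambda_{k-1}u_{k-1}$, Lemma 2.4(i) gives

$$\Lambda_k=(1-\lambda_{k-1})\Lambda_{k-1}+\langle\Delta_k,ix_k\rangle.$$

For $k\in I$, (3.10) and (3.12) show that

$$\langle\Delta_k,ix_k\rangle\ge a_k|w_k|-b_k|c_k||w_k|-o(1)(a_k+b_k)\ge\tfrac\delta3a_k-\delta b_k.$$

We solve the recursion from the index $m$, using $\Lambda_{m-1}=o(1)$ and $L_m=o(1)$. This gives

$$3\delta|u_k|\ge\Lambda_k\ge\tfrac\delta3L_k-\delta B_k-o(1)\pi_{m,k}.$$

Hence $L_k\le9|u_k|+3B_k+o(1)\pi_{m,k}$ on $I$. We have $\sum_I\lambda_k\pi_{m,k}\le1$, and $\sum_I\lambda_kB_k^2=o(1)$ by (2.2) and (3.9). Therefore

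$$\sum_I\lambda_kL_k^2\le243\sum_I\lambda_k|u_k|^2+o(1).$$

Finally, $a_kL_k\le L_k^2-(1-\lambda_{k-1})^2L_{k-1}^2$. Summing this over $I$ and using (3.9) and (3.13), we obtain

$$c_0\le L_n^2+2\sum_I\lambda_kL_k^2\le486\cdot73\,\varepsilon+o(1)\le\tfrac12c_0+o(1).$$

This is impossible for large $m$. The Claim and the theorem follow. □

**Remark 3.4.** The necessity proofs use only problems of dimension at most six in which $A=V=I$, $U$ is directed, $\alpha\le\frac12$ and $y_n\ne0$ for all $n$. They therefore also apply under the assumptions and the stopping rule of [19]. The mapping $U$ of Lemma 3.3 need not be continuous, which $(A_2)$ permits. We do not claim that $(D_3)$ and $(D_4)$ are necessary when $(R)$ fails.

**Corollary 3.5.** *If $\sup_n\theta_n<1$, then the parameters are universal if and only if (1.6) holds.*

*Proof.* Let $\theta=\sup_n\theta_n$. Then $1\le T_n\le1/(1-\theta)$. Thus $(D_1)$–$(D_4)$ amount to $\sum\beta_n=\infty$ and $\rho_nS_n\ll\beta_n\ll\rho_n$. Since $\rho_n\le S_n$, these conditions imply (1.6).

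Conversely, assume (1.6). Applying $\rho_n^2\ll\rho_n$ to one-point windows gives $\rho_n\to0$, and hence $S_n\to0$. By convexity, $S_k^2\le\theta S_{k-1}^2+\rho_k^2/(1-\theta)$, so

$$(1-\theta)\sum_{k=m}^nS_k^2\le S_{m-1}^2+\frac1{1-\theta}\sum_{k=m}^n\rho_k^2.$$

It follows that $\rho_nS_n\le S_n^2\ll\beta_n$. □

**Remark 3.6.** Condition (1.6) does not involve $\theta_n$. The coefficients $\theta_n\in[0,\theta]$, where $\theta<1$, may therefore be chosen during the run by any rule: one applies Corollary 3.5 to the realized sequence. Since (1.3) implies (1.6), we recover [19, Theorem 3.2] without its on-line rule and for every $\alpha<1$.

The next result needs no regularity assumption.

**Corollary 3.7.** *Let $\{\theta_n\}\subset[0,1]$. There exist $\{\rho_n\}$ and $\{\beta_n\}$ that make the parameters universal if and only if $T_n<\infty$ for all $n$. In that case one may take*

$$\rho_n=T_n^{-2}\tau_n^{-3/4},\qquad\beta_n=T_n^{-2}\tau_n^{-1},\qquad\text{where }\tau_n=1+\sum_{k=1}^nT_k^{-1}.$$

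*Proof.* Necessity is part of Theorem 3.2(b).

Conversely, since $\pi_{k,n}\to0$ for every $k$, we have $\tau_n\to\infty$. With the stated choice, $a_n=\lambda_n\tau_n^{-3/4}$ and $b_n=\lambda_n/\tau_n$. Then $b_n=o(a_n)$, and $\sum b_n=\infty$ by the Abel–Dini theorem. Moreover, $\pi_{k,n}\le e^{1-(\tau_n-\tau_k)}$ and $\tau_n/\tau_k\le1+\tau_n-\tau_k$. Hence

$$\tau_n^{3/4}L_n\le\sum_{k=1}^n\lambda_k(1+\tau_n-\tau_k)e^{1-(\tau_n-\tau_k)}\le2\sum_{j\ge0}(j+2)e^{1-j}.$$

In the last step we grouped the indices by the integer part of $\tau_n-\tau_k$. Thus $a_nL_n=O(\lambda_n\tau_n^{-3/2})=o(b_n)$, and Theorem 3.2(a) applies. □

## 4. Examples

**Example 4.1 (power schedules).** Let $0<\kappa<1$, $0\le s<1$ and $r,q>0$, and take

$$\theta_n=1-\kappa(n+1)^{-s},\qquad\rho_n=(n+1)^{-r},\qquad\beta_n=(n+1)^{-q}.$$

These parameters are universal if and only if

$$r<q<2(r-s)\qquad\text{and}\qquad q\le1+s.$$

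Indeed, with $\Pi_n=\theta_1\cdots\theta_n$, we have $\Pi_nT_n=\sum_{j\ge n}\Pi_j$ and $S_n/\Pi_n=\sum_{k\le n}\rho_k/\Pi_k$. Comparing these sums with $n^s\Pi_n$ and $n^{s-r}/\Pi_n$ by the Stolz–Cesàro theorem gives $T_n\sim n^s/\kappa$ and $S_n\sim n^{s-r}/\kappa$. So $(R)$ holds, and

$$a_n\asymp n^{s-r},\qquad b_n\asymp n^{s-q},\qquad a_nL_n\asymp n^{3s-2r}.$$

Theorem 3.2(c) gives the assertion.

For constant inertia, the exact region is $r<q<2r$, $q\le1$. It contains arbitrarily small values of $r$, whereas (1.3) requires $r>\frac12$.

**Example 4.2 (Nesterov's coefficients).** Let $\theta_n=(n-1)/(n+\eta-1)$ with $\eta>0$. In [19, Remark 3.4], these coefficients are truncated to enforce the on-line rule. We use them without truncation.

Since $\theta_{k+1}\cdots\theta_n\asymp(k/n)^\eta$ for $1\le k\le n$, Corollary 3.7 shows that universal choices of $\rho_n,\beta_n$ exist exactly when $\eta>1$. For such $\eta$, we have $T_n=(n+\eta-1)/(\eta-1)$. Take

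$$\rho_n=\frac1{(n+2)^2\log^r(n+2)},\qquad\beta_n=\frac1{(n+2)^2\log^q(n+2)}\qquad(r,q>0).$$

Then $a_n\asymp1/(n\log^rn)$, $b_n\asymp1/(n\log^qn)$ and $L_n\asymp1/\log^rn$. By Theorem 3.2(c), the parameters are universal if and only if $r<q<2r$ and $q\le1$.

**Example 4.3 (irregular steps).** Let $\sup_n\theta_n<1$ and $\beta_n=1/(n+1)$. Let $\rho_n=n^{-3/4}$ for even $n$ and $\rho_n=2^{-n}$ for odd $n$. Pairing neighbouring indices shows that (1.6) holds, so the parameters are universal. Yet $\beta_n/\rho_n\to\infty$ along the odd indices, and the sum of $\beta_n$ over these indices is infinite.

Thus $\beta_n\ll\rho_n$ is strictly weaker than the requirement that $\sum_{\{n:\,\beta_n\ge\varepsilon\rho_n\}}\beta_n<\infty$ for every $\varepsilon>0$, which is the type of condition used in [15].

**Example 4.4 (failure for a Lipschitz mapping).** Square summability in (1.3) cannot simply be replaced by $\rho_n\to0$, even for a Lipschitz mapping of the plane. On $\mathbb R^2$, let $A=V=I$ and $f\equiv(1,0)$. Put $\psi(t)=\frac14\max\{1-|t|,0\}$ and

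$$F(\xi,t)=\big(\xi,\ \min\{t+1,0\}-\min\{\xi^2,1\}\psi(t)\big),\qquad U=I-\tfrac12F.$$

Then $\Omega=\{0\}\times[-1,\infty)$ and $x^*=0$. For $x=(\xi,t)$ and $p\in\Omega$,

$$\langle Fx,x-p\rangle\ge\tfrac34\xi^2+\min\{t+1,0\}^2\ge\tfrac12\|Fx\|^2.$$

So $U$ is directed and Lipschitz continuous.

Take $\theta_n=0$, $\rho_n=(n+1)^{-1/2}$ and $\beta_n=(n+1)^{-1}$. Suppose that $x_n=(\xi_n,t_n)\to0$. For large $n$,

$$t_{n+1}\ge t_n-\beta_n|t_n|+\tfrac15\rho_n|\xi_n|.$$

Moreover, $|\xi_{n+1}-\xi_n|\ge\rho_n/2$ if $\xi_n\ne0$, while $\xi_{n+1}=\beta_n\ne0$ if $\xi_n=0$. Hence any three consecutive large indices include some $k$ with $|\xi_k|\ge\rho_k/4$. Summing gives $t_n\ge(\frac1{60}-o(1))\log n$, a contradiction. Thus Algorithm 3.1 fails to converge to $x^*$ from every initial point.

## References

[1] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018) 849-874.

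[2] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020) 243-287.

[3] A.B. Bakushinskii, B.T. Polyak, On the solution of variational inequalities, Soviet Math. Dokl. 15 (1974) 1705-1710.

[4] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587-600.

[5] D. Cortild, J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, J. Optim. Theory Appl. (2025), doi:10.1007/s10957-024-02600-5.

[6] H.J. Kushner, D.S. Clark, Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, New York, 1978.

[7] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899-912.

[8] M. Marques Alves, J.E. Navarro Caballero, M. Geremia, R.T. Marcavillaca, A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities, arXiv:2407.03485 (2024).

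[9] A. Moudafi, The split common fixed-point problem for demicontractive mappings, Inverse Probl. 26 (2010) 055007.

[10] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372-376.

[11] C.C. Okeke, A. Adamu, K.O. Okorie, Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem, J. Nonlinear Model. Anal. 7 (2025) 1307-1331.

[12] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964) 1-17.

[13] S. Qu, M. Staudigl, J. Peypouquet, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495 (2026).

[14] O. Sebbouh, R.M. Gower, A. Defazio, Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball, arXiv:2006.07867 (2020).

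[15] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[16] R. Suparatulatorn, P. Charoensawan, K. Poochinapan, S. Dangskul, An algorithm for the split feasible problem and image restoration, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. 115 (2021).

[17] F. Wang, H.K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theory Methods Appl. 11 (2018) 770-781.

[18] Y. Wang, X. Fang, T.H. Kim, Viscosity methods and split common fixed point problems for demicontractive mappings, Mathematics 7 (2019) 844.

[19] J. Xiao, Y. Wang, A viscosity method with inertial effects for split common fixed point problems of demicontractive mappings, J. Nonlinear Funct. Anal. 2022 (2022) 17.

[20] H.K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002) 240-256.
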